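# The Price of Truth-Tracking by Belief Revision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baltag, Gierasimczuk and Smets proved that conditioning and lexicographic revision are universal: from a suitable prior, they identify every countable epistemic space that is identifiable in the limit. We strengthen this theorem in three directions. First, universality costs little evidence. If some learner has characteristic samples of size $d$, then under a suitable prior both methods have a characteristic sample of size $(1+o(1))\,d\log_2 n$ for the $n$-th world. For every $d$ this is optimal, including the leading constant. Second, it costs nothing in computability: an effective space has a computable learner if and only if it has a decidable successful prior. Third, universality holds for spaces of every cardinality, and the prior can be well-founded exactly when there is no infinite sequence of worlds with strictly decreasing sets of observable properties. We also show that decidability and well-foundedness cannot always be combined, and that the later universality theorem for problem solving has neither an effective nor an uncountable version.

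*Keywords:* Belief Revision, Formal Learning Theory, Universality, Characteristic Samples, Computable Priors

## Introduction

An agent who learns by revising her beliefs has less freedom than an arbitrary learner. She ranks the possibilities before she has seen any data, and from then on a fixed policy determines what she believes. It is natural to ask what this discipline costs her. She might be able to learn fewer things, she might need more evidence to learn them, or the right ranking might exist and yet be impossible to compute.

Baltag, Gierasimczuk and Smets [6] removed the first worry (see also [11]). Their main theorem concerns epistemic spaces with countably many worlds and countably many observable properties. If any method identifies such a space in the limit, in the sense of Gold [12], then conditioning and lexicographic revision identify it from some prior plausibility order. Their construction leaves the other two worries open. It adds up to $n-1$ observations to those needed for the $n$-th world. It is also non-effective, and the order it produces may be non-well-founded.

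We improve their theorem as follows.

1. **Evidence.** Suppose that some learner conjectures each world as soon as the true data include a certain set of at most $d$ observations. Then belief revision does the same with $(1+o(1))\,d\log_2 n$ observations for the $n$-th world, where the construction in [6] gives the bound $d+n-1$. A similar bound holds when $d$ varies from world to world (Theorem 1). The leading term is optimal for every $d$ (Theorem 2).
2. **Computability.** Every computable learner for an effective space can be converted into a decidable prior (Theorem 3).
3. **Cardinality and well-foundedness.** Both countability assumptions can be dropped. Moreover, the infinite descending chain used in [6] to show that well-founded priors do not suffice is the only obstruction to such priors (Theorem 4). For countable spaces we find the optimal bound on their order type (Proposition 1).

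These results use different priors. Proposition 2 shows that, for the second and third, this cannot be avoided.

The learning power of revision in the AGM tradition [2] was studied earlier by Kelly [14] and by Martin and Osherson [18]. Two later papers are closest to ours. In [5], Baltag, Gierasimczuk and Smets extended universality from identifying the world to answering any solvable question, still non-effectively and with countably many observables. Section 5 shows that our effective and uncountable extensions fail at that level of generality. Baccini, Christoff, Gierasimczuk and Verbrugge [4] characterized the priors from which conditioning and lexicographic revision succeed, leaving computational constraints aside.

Our quantitative results also belong to the theory of teaching. They compare preference-based teaching [10] with non-clashing teaching [15], both from positive examples. The closest result there is due to Simon [20], who used random tournaments to obtain a logarithmic separation for finite classes and $d=1$. Our lower bound extends his construction to all $d$. Other borrowed ideas are credited where they are used.

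## 1. Notation and preliminaries

An *epistemic space* is a pair $\mathbb S=(S,\mathcal O)$, where $S$ is a non-empty set of worlds and $\mathcal O\subseteq\mathcal P(S)$ is a set of *observables*. We write $\mathcal O_s=\{p\in\mathcal O\mid s\in p\}$ and, for $D\subseteq \mathcal O$,
$$[D]=\{t\in S\mid D\subseteq\mathcal O_t\}.$$
A *data sequence* is a finite sequence $\sigma$ of observables. Its set of entries is $\mathrm{set}(\sigma)$, and $[\sigma]$ abbreviates $[\mathrm{set}(\sigma)]$. It is *sound* for $s$ if $s\in[\sigma]$. Concatenation is denoted by $*$. A *stream for* $s$ is an $\omega$-sequence with range $\mathcal O_s$.

We assume that every world has a stream, that is, that each $\mathcal O_s$ is non-empty and countable. This is harmless for universality, since a world without a stream is identified vacuously and can be ranked behind all the others. We do not assume that $S$ or $\mathcal O$ is countable. We work in ZFC, and logarithms are to base 2.

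**Definition 1.** A *learner* $L$ maps data sequences to subsets of $S$. It *identifies* $\mathbb S$ if, for every $s$ and every stream for $s$, it outputs $\{s\}$ on all but finitely many initial segments. The space is *identifiable* if some learner identifies it.

**Definition 2.** A *prior* is a total preorder $\preceq$ on $S$, with $s\prec t$ meaning that $s$ is strictly more plausible than $t$. It is *standard* if it is well-founded. On observing $p$, *conditioning* (`Cond`) deletes the worlds outside $p$. *Lexicographic revision* (`Lex`) puts all worlds in $p$ strictly before all others, preserving the order within each part. Both methods conjecture the set of most plausible worlds of the revised space, which may be empty.

Suppose that $[\sigma]\neq\emptyset$. By induction on $\sigma$, after lexicographic revision the worlds of $[\sigma]$ precede all others and keep their prior order. Hence both methods conjecture $\min_\preceq[\sigma]$. We call a prior *successful* if they identify $\mathbb S$ from it.

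We measure evidence by characteristic samples, as is customary in grammatical inference [13].

**Definition 3.** Let $D\subseteq\mathcal O_s$ be finite.

1. $D$ is a *characteristic sample* for $s$ and a learner $L$ if $L(\sigma)=\{s\}$ whenever $D\subseteq\mathrm{set}(\sigma)\subseteq\mathcal O_s$.
2. $D$ is a *certificate* for $s$ under $\preceq$ if $s\prec t$ for every $t\in[D]\setminus\{s\}$.

We write $c_\preceq(s)$ for the least size of a certificate for $s$, with $c_\preceq(s)=\infty$ if there is none.

The three lemmas of this section are essentially known. For the first see [6, 4], for the second [7], and for the third [3, 15]. We include proofs because our spaces may be uncountable.

**Lemma 1.** *The certificates for $s$ are exactly its characteristic samples for* `Cond` *and for* `Lex`. *A prior is successful iff every world has a certificate. Under a successful prior, $\mathcal O_t\subsetneq\mathcal O_s$ implies $t\prec s$.*

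*Proof.* If $D$ is a certificate and $D\subseteq\mathrm{set}(\sigma)\subseteq\mathcal O_s$, then $s\in[\sigma]\subseteq[D]$, so $\min_\preceq[\sigma]=\{s\}$. Conversely, if $\min_\preceq[\sigma]=\{s\}$, then $\mathrm{set}(\sigma)$ is a certificate. This gives the first two claims. For the third, note that a certificate for $t$ is true at $s$. ∎

**Lemma 2.** *Let $A$ be non-empty and countable, and let $P$ be a set of finite sequences over $A$. Suppose that every $\omega$-sequence with range $A$ has all but finitely many initial segments in $P$. Then there is a sequence $\sigma$, called a locking sequence, such that $\sigma*\tau\in P$ for every finite $\tau$ over $A$.*

*Proof.* Otherwise every finite sequence has an extension outside $P$. Alternately append the next term of an enumeration of $A$ and pass to such an extension. The result has range $A$ and infinitely many initial segments outside $P$. ∎

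**Definition 4.** A *sample map* $T$ assigns a finite set $T_s\subseteq\mathcal O_s$ to each world $s$. Given $T$, write $s\to t$ if $s\ne t$ and $T_s\subseteq\mathcal O_t$. The map is

1. a *tell-tale map* [3] if $T_s\subseteq\mathcal O_t\subseteq\mathcal O_s$ implies $t=s$;
2. *non-clashing* [16, 15] if $s\to t$ and $t\to s$ never both hold.

**Lemma 3.**

1. *An identifiable space has a tell-tale map such that $\{s\mid s\to t\}$ is countable for every $t$.*
2. *A sample map consists of characteristic samples for some learner iff it is non-clashing.*

*Proof.* (1) Let $L$ identify the space. By Lemma 2, each $s$ has a sound sequence $\sigma_s$ such that $L(\sigma_s*\tau)=\{s\}$ for all $\tau$ sound for $s$. Put $T_s=\mathrm{set}(\sigma_s)$. If $T_s\subseteq\mathcal O_t\subseteq\mathcal O_s$, then $L$ converges to $\{s\}$ on a stream for $t$ beginning with $\sigma_s$, so $t=s$. If $s\to t$, then $\sigma_s$ is one of the countably many finite sequences over $\mathcal O_t$. It determines $s$, since $L(\sigma_s)=\{s\}$.

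(2) If $s\to t$ and $t\to s$, a learner with these characteristic samples would output both $\{s\}$ and $\{t\}$ on a list of $T_s\cup T_t$. Conversely, if $T$ is non-clashing, then $L(\sigma)=\{s\mid T_s\subseteq\mathrm{set}(\sigma)\subseteq\mathcal O_s\}$ has at most one element. This $L$ is as required. ∎

## 2. Convergence on little evidence

The samples of a learner would be certificates if we could extend $\to$ to a total order. However, $\to$ may have cycles. We therefore order the worlds by repeatedly splitting them around a pivot, as in the quicksort method for tournaments [1]. The pivots come from a weighted form of the classical halving argument for tournaments (compare [9]). For a weight function $w$ we write $w(Y)=\sum_{s\in Y}w(s)$.

**Lemma 4.** *Let $T$ be non-clashing, and let $w$ be a positive function on a non-empty set $Y\subseteq S$ with $w(Y)<\infty$. Then some $r\in Y$ satisfies $w(\{t\in Y\mid r\to t\})\le w(Y)/2$.*

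*Proof.* Each pair of distinct worlds carries at most one arrow, so
$$\sum_{r\in Y}w(r)\,w(\{t\in Y\mid r\to t\})\le \tfrac12\, w(Y)^2 .$$
If no $r$ were as claimed, the left side would exceed the right. ∎

The certificate of a world will consist of the samples of the pivots that lead to it. A world with a small sample must therefore be protected from pivots with large ones. We group the worlds by sample size and give each group a fixed share of the evidence, using the scheduling idea of fair queueing [8].

**Lemma 5.** *Let $T$ be non-clashing, and let $w$ be a positive function on $S$ with $w(S)\le1$. Let $S$ be partitioned into classes $S_k$, $k\in K\subseteq\mathbb N$, with $|T_s|\le e_k$ for $s\in S_k$, where $e_k\ge1$. Let $\pi_k>0$ and $\sum_k\pi_k\le1$. Then there is a total order on $S$ under which each $s\in S_k$ has a certificate of size at most*
$$B_s=\frac{e_k}{\pi_k}\Bigl(1+\log\frac1{w(s)}\Bigr).$$

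*Proof.* *The splitting.* A *job* is a pair $(X,h)$, with $X\subseteq S$ and $h:K\to\mathbb N$, such that
$$w(X\cap S_k)\le 2^{-h(k)}\quad\text{for all }k. \tag{1}$$
We process a job in steps indexed by ordinals $\alpha$. Let $Y$ be the set of worlds of $X$ not removed before step $\alpha$. If $Y$ is empty, we stop. Otherwise we do the following.

- Among the classes meeting $Y$, choose $S_l$ with $(h(l)+1)e_l/\pi_l$ least. The minimum is attained, because only finitely many of the numbers $1/\pi_l$ lie below any given bound.
- Choose a *pivot* $r\in Y\cap S_l$ by applying Lemma 4 to $Y\cap S_l$.
- Put $R=\{t\in Y\mid r\to t\}$ and remove the *block* $\{r\}\cup R$.
- Create the job $(R,h')$, where $h'(l)=h(l)+1$ and $h'$ agrees with $h$ elsewhere. Condition (1) holds by the choice of $r$.

Each step removes a world, so the blocks eventually partition $X$. We start from the job $(S,0)$ and process every job that is created.

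*The size bound.* Fix $s\in S_k$ and put $(X_0,h_0)=(S,0)$. Given a job $(X_i,h_i)$ with $s\in X_i$, let $\alpha_i$ be the step at which $s$ is removed, and let $r_i$ be the pivot of that step. If $r_i=s$, the sequence ends. Otherwise $r_i\to s$, and we let $(X_{i+1},h_{i+1})$ be the job created at that step.

Suppose that $r_i\in S_l$. The world $s$ was still present when $r_i$ was chosen, and $w(s)\le2^{-h_i(k)}$ by (1). Hence
$$(h_i(l)+1)\frac{e_l}{\pi_l}\le(h_i(k)+1)\frac{e_k}{\pi_k}\le B_s .$$
Here $h_i(l)+1$ is the number of members of $S_l$ among $r_0,\dots,r_i$. So if a finite initial part of the sequence has $m_l$ pivots in $S_l$, then $m_le_l\le\pi_lB_s$ for every $l$, and therefore $\sum_lm_le_l\le B_s$. As $e_l\geq 1$, the sequence is finite and ends with some $r_m=s$. The set
$$D_s=T_{r_0}\cup\dots\cup T_{r_m}$$
is contained in $\mathcal O_s$ and has at most $B_s$ elements.

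*The order.* Call $(\alpha_0,\dots,\alpha_m)$ the *address* of $s$. It determines $s$. Put $t\prec s$ if the address of $t$ is a proper initial segment of that of $s$, or if it has the *larger* ordinal at the first position where the two differ. This is a lexicographic order, so it is total.

Let $t\prec s$. In the first case $t=r_i$ for some $i<m$. Then $t\to s$, and so $T_s\not\subseteq\mathcal O_t$ because $T$ is non-clashing. In the second case let $i$ be the first position of difference. Then $t\in X_i$, and $t$ remains after step $\alpha_i$, so $T_{r_i}\not\subseteq\mathcal O_t$. In both cases $t\notin[D_s]$. Thus $D_s$ is a certificate. ∎

**Theorem 1.** *Let $S=\{s_1,s_2,\dots\}$ be finite or countably infinite. Suppose that some learner has, for each $n$, a characteristic sample for $s_n$ of size at most $d_n$, where $d_n\ge1$.*

1. *There is a successful prior such that, for all $n$,*
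$$c_\preceq(s_n)\le 2d_n\,(3+\log d_n)^2\,\bigl(1+2\log(n+1)\bigr).$$
2. *If $d_n\le d$ for all $n$, then for every positive $w$ with $w(S)\le1$ there is a successful prior such that, for all $s$,*
$$c_\preceq(s)\le d\Bigl(1+\log\frac1{w(s)}\Bigr).$$
*In particular, one can achieve $c_\preceq(s)\le d(1+\log N)$ if $|S|=N$, and $c_\preceq(s_n)\le d(\log n+2\log\log n+O(1))$ if $S$ is infinite.*

*Proof.* The samples are non-clashing by Lemma 3. We apply Lemma 5, and the resulting orders are successful by Lemma 1.

For (1), put $s_n$ in the class $k=\lceil\log d_n\rceil$, and take
$$e_k=2^k,\qquad \pi_k=\frac1{(k+1)(k+2)},\qquad w(s_n)=\frac1{n(n+1)}.$$
Then $e_k\le2d_n$, $1/\pi_k\le(3+\log d_n)^2$ and $1/w(s_n)\le(n+1)^2$.

For (2), use a single class with $e_0=d$ and $\pi_0=1$. In the finite case take $w=1/N$. In the infinite case take $w(s_n)=1/\log(n+1)-1/\log(n+2)$. These weights sum to 1 and are of order $1/(n\log^2n)$. ∎

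Every countable identifiable space has a learner with characteristic samples, by Lemma 1 and universality. So part (1) applies to all spaces covered by the theorem of [6]. We next show that the leading term in part (2) is exact.

**Theorem 2.** *Fix an integer $d\ge1$.*

1. *For $0<\varepsilon<1$ and all large $N$, there is a space with $N$ worlds on which some learner has characteristic samples of size at most $d$, while every prior has a world $s$ with $c_\preceq(s)>(1-\varepsilon)\,d\log N$.*
2. *There is a space with worlds $s_1,s_2,\dots$ and countably many observables on which some learner has characteristic samples of size at most $d$, while every prior satisfies*
$$\limsup_{n\to\infty}\frac{c_\preceq(s_n)}{d\log n}\ge1 .$$

*Proof.* (1) Take $N$ worlds. A *label* is a pair $(r,i)$, where $r$ is a world, called its *owner*, and $1\le i\le d$. Give each two-element set $\{r,t\}$ one of the $2d$ labels owned by $r$ or $t$, uniformly and independently at random. The observables are the sets
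$$p_{r,i}=S\setminus\{t\ne r\mid \{r,t\}\text{ has the label }(r,i)\}.$$
Put $T_r=\{p_{r,1},\dots,p_{r,d}\}\subseteq\mathcal O_r$. If $r$ owns the label of $\{r,t\}$, then $T_r\not\subseteq\mathcal O_t$. So $T$ is non-clashing, and Lemma 3 provides the learner.

Let $m=\lfloor(1-\varepsilon)d\log N\rfloor$. Fix a set $I$ of $m$ labels, of which $m_r$ are owned by $r$. A world owning no label in $I$ satisfies all the corresponding observables with probability
$$\prod_r\Bigl(1-\frac{m_r}{2d}\Bigr)\ge\prod_r2^{-m_r/d}=2^{-m/d}\ge N^{\varepsilon-1}.$$
Here we used $1-x/2\ge2^{-x}$ for $0\le x\le1$. For different such worlds the events are independent, since they depend on the labels of different pairs.

For large $N$ these worlds include two disjoint groups, each of size at least $N/3$. Hence the probability that fewer than two worlds satisfy the observables is at most $2\exp(-N^\varepsilon/3)$. There are at most $(dN)^m=\exp(O(\log^2N))$ choices of $I$. So for large $N$ some labelling has $|[D]|\ge2$ for every set $D$ of at most $m$ observables.

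Now take any prior and a least plausible world $s$. A certificate $D$ for $s$ must satisfy $[D]=\{s\}$. Thus $c_\preceq(s)\ge m+1$.

(2) For each $j\ge2$ take a space from (1) with $\varepsilon=1/j$, whose size $N_j$ is at least the sum of the earlier sizes. Form the disjoint union, with each observable true only within its own component, and list the worlds component by component. The samples remain non-clashing. Under any prior, let $s_n$ be a least plausible world of component $j$. Then $n\le2N_j$, and by the argument above
$$c_\preceq(s_n)>(1-1/j)\,d\log N_j\ge(1-1/j)\,d\,(\log n-1).$$
Letting $j$ tend to infinity proves the claim. ∎

## 3. Computable priors

**Definition 5.** A space is *effective* if it comes with a repetition-free list $s_1,s_2,\dots$ of its worlds and a list $p_1,p_2,\dots$ of its observables such that the relation $s_n\in p_k$ is decidable. A *computable learner* is an algorithm that maps each finite sequence of indices of observables to an index of a world, or to no conjecture. It identifies the space if, for each $n$, it converges to $n$ on every sequence of indices naming a stream for $s_n$. A prior is *decidable* if the relation $s_i\preceq s_j$ is decidable.

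There are two obstacles to computing a prior. By Lemma 1 it must respect the inclusions between the sets $\mathcal O_s$, and these are in general undecidable. Also, a computable learner only allows us to enumerate a tell-tale, without telling us when the enumeration is complete. We overcome both by comparing worlds on growing sets of observables. An apparent inclusion may later turn out to be false, but we make sure that it always comes with a missing element of a tell-tale.

Fix a tell-tale map $T$ and a finite or countably infinite set $X=\{s_1,s_2,\dots\}\subseteq S$. Abbreviate $\mathcal O_{s_i}$ and $T_{s_i}$ to $\mathcal O_i$ and $T_i$.

**Definition 6.** A sequence of *windows* is a chain $W_1\subseteq W_2\subseteq\dots\subseteq\mathcal O$ such that, for all distinct $i,j\le n$,
$$W_n\ \text{ meets }\ (\mathcal O_i\setminus\mathcal O_j)\cup(T_j\setminus\mathcal O_i). \tag{2}$$
For $i,j\le n$, write $s_i\sqsubseteq_ns_j$ if $\mathcal O_i\cap W_n\subseteq\mathcal O_j$.

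The *insertion order* on $X$ is built by inserting $s_1,s_2,\dots$ in turn. If $s_n\sqsubseteq_ns_i$ for some $i<n$, the most plausible such $s_i$ is the *parent* of $s_n$, and $s_n$ is inserted immediately before it. Otherwise $s_n$ is a *root* and is inserted at the end.

The set on the right of (2) is non-empty precisely because $T$ is a tell-tale map, so windows exist. Extending a decidable partial order by successive insertion is a classical technique (see [19]). Here the relation being extended changes at every step, and the order must also have finite certificates.

**Lemma 6.** *For each $s_j\in X$ there is a finite set $D_j$, with $T_j\subseteq D_j\subseteq\mathcal O_j$, such that no world preceding $s_j$ in the insertion order belongs to $[D_j]$.*

*Proof.* The relation $\sqsubseteq_n$ is reflexive and transitive. It is also antisymmetric. Indeed, if $i\ne j$ and $s_i\sqsubseteq_ns_j$, then by (2) the window $W_n$ meets $T_j\setminus\mathcal O_i$, so $s_j\not\sqsubseteq_ns_i$.

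We first show by induction on $n$ that
$$s_i\sqsubseteq_ns_j\ \text{ implies }\ s_i\preceq s_j\qquad(i,j\le n). \tag{3}$$
For $i,j<n$ this follows from the induction hypothesis, as $W_{n-1}\subseteq W_n$. If $s_n\sqsubseteq_ns_j$ with $j<n$, then $s_n\prec s_j$ by the choice of the parent. Finally, let $s_i\sqsubseteq_ns_n$ with $i<n$. If $s_n$ is a root, then $s_i\prec s_n$. If $s_n$ has parent $s_k$, then $s_i\sqsubseteq_ns_k$ by transitivity, and $i\ne k$ by antisymmetry. So $s_i\prec s_k$. Since $s_n$ is inserted immediately before $s_k$, we get $s_i\prec s_n$.

Now fix $j$. For each $i<j$ with $s_i\prec s_j$, statement (3) gives $s_j\not\sqsubseteq_js_i$. Choose $q_i\in(W_j\cap\mathcal O_j)\setminus\mathcal O_i$. Let $D_j$ consist of $T_j$ and these finitely many $q_i$.

Suppose that $s_n\prec s_j$. If $n<j$, then $q_n$ is false at $s_n$. So let $n>j$. Any world that is inserted later than $s_j$ and precedes it has a parent, and that parent is $\preceq s_j$. Follow parents from $s_n$ until the index first becomes at most $j$. We reach a world $s_c$ with $n\ge c>j$, whose parent $s_i$ satisfies $i\le j$ and $s_i\preceq s_j$. All the windows used along the way contain $W_c$. Therefore
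$$\mathcal O_n\cap W_c\subseteq\mathcal O_c\cap W_c\subseteq\mathcal O_i. \tag{4}$$

*Case 1:* $i<j$. Then $q_i\in W_c\setminus\mathcal O_i$, so $q_i\notin\mathcal O_n$ by (4).

*Case 2:* $i=j$. By (4), $W_c$ does not meet $\mathcal O_c\setminus\mathcal O_j$. By (2), it contains some $p\in T_j\setminus\mathcal O_c$. By (4) again, $p\notin\mathcal O_n$.

In both cases $s_n\notin[D_j]$. ∎

In the next theorem, the equivalence of (a) and (b) is Angluin's [3]. The new statement is that they imply (c).

**Theorem 3.** *For an effective space the following are equivalent.*

- (a) *Some computable learner identifies it.*
- (b) *It has a tell-tale map such that a finite set of indices for $T_j$ can be computably enumerated, uniformly in $j$.*
- (c) `Cond` *and* `Lex` *identify it from a decidable prior.*

*The prior can be taken to be a total order, and a program for it can be computed from programs for the space and the learner.*

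*Proof.* [(a)⇒(b)] Let $M$ be the learner. Given $j$, list the finite sequences $\sigma^0,\sigma^1,\dots$ over $A_j=\{k\mid s_j\in p_k\}$. Call $\sigma^l$ *refuted* if $M(\sigma^l*\tau)\ne j$ for some $\tau$ over $A_j$. This condition is semi-decidable. Enumerate the entries of $\sigma^l$ once all earlier sequences have been refuted. By Lemma 2 there is a first sequence that is never refuted. So the enumerated set is finite and contains the entries of a locking sequence. As in Lemma 3, it names a tell-tale.

[(b)⇒(c)] Take $X=S$ and $W_1=\emptyset$. To compute $W_n$, consider each ordered pair of distinct $i,j\le n$. Search in parallel for an element of $\mathcal O_i\setminus\mathcal O_j$ and for an element of $T_j\setminus\mathcal O_i$. One of the searches succeeds. Add the elements found to $W_{n-1}$.

The windows are thus explicitly computed finite sets, so each insertion is computable. The relative position of $s_i$ and $s_j$ is fixed after $\max(i,j)$ insertions. Hence the insertion order is decidable. It is successful by Lemmas 6 and 1. Both constructions so far are uniform in the given programs.

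[(c)⇒(a)] On a sequence $\sigma$ of length $m$, output the least index of a most plausible world of $[\sigma]\cap\{s_1,\dots,s_m\}$, if that set is non-empty. On a stream for $s_n$, the output is $n$ once $m\ge n$ and a certificate has appeared. ∎

The proof works relative to any oracle. For an effective space, then, the oracles that compute a successful prior are exactly those that compute a successful learner.

Under a decidable prior, every revised plausibility relation is decidable, uniformly in the data. We do not claim that its minimum over infinitely many worlds can be computed. The last part of the proof shows that searching a growing finite set of worlds is enough.

## 4. Standard priors and uncountable spaces

Write $t\sqsubset s$ if $\mathcal O_t\subsetneq\mathcal O_s$. When $\sqsubset$ is well-founded, put $\mathrm{rk}(s)=\sup\{\mathrm{rk}(t)+1\mid t\sqsubset s\}$, and call $\sup_s(\mathrm{rk}(s)+1)$ the *height* of the space. The *order type* of a standard prior is that of its levels of equally plausible worlds.

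The insertion order is the Kleene–Brouwer order of the forest of parents. Lu [17] has recently used a Kleene–Brouwer order on finite pieces of evidence to characterize a different task, prediction with finitely many errors.

**Lemma 7.** *Suppose that $\sqsubset$ is well-founded, of height $\gamma$. Then the insertion order on $X$ with the windows $W_n=\mathcal O$ is a well-order of type at most $\omega^\gamma$.*

*Proof.* Let $U_s$ consist of $s$ and its descendants under the parent relation. The order on $U_s$ lists the sets $U_t$, for the children $t$ of $s$ in order of insertion, followed by $s$. The order on $X$ lists the sets $U_r$, for the roots $r$ in order of insertion. Indeed, every insertion preserves this description: it adds either a last child immediately before its parent or a last root at the end.

With these windows, every child $t$ of $s$ satisfies $t\sqsubset s$. We show by induction on rank that $U_s\setminus\{s\}$ is well-ordered, of type at most $\omega^{\mathrm{rk}(s)}$. For each child $t$, the set $U_t$ has type at most
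$$\omega^{\mathrm{rk}(t)}+1<\omega^{\mathrm{rk}(t)+1}\le\omega^{\mathrm{rk}(s)}.$$
A sum of length at most $\omega$ of ordinals below $\omega^\beta$ is at most $\omega^\beta$. This completes the induction. The same argument, applied to the roots, gives the bound $\omega^\gamma$. ∎

**Theorem 4.** *Let $\mathbb S=(S,\mathcal O)$ be identifiable, with $S$ and $\mathcal O$ of any cardinality.*

1. `Cond` *and* `Lex` *identify $\mathbb S$ from some total order.*
2. *They identify $\mathbb S$ from a standard prior iff there is no infinite chain $\mathcal O_{t_0}\supsetneq\mathcal O_{t_1}\supsetneq\cdots$.*
3. *If there is no such chain, $S$ is countable and the height is $\gamma$, then the standard prior can be chosen of order type at most $\omega^\gamma$.*

*Proof.* Take $T$ from Lemma 3(1). For $x\in S$, let $C_x$ consist of $x$ and all worlds from which $x$ can be reached by finitely many arrows. Each world receives only countably many arrows, so $C_x$ is countable.

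Well-order $S$, and let $\lambda(s)$ be the least $x$ with $s\in C_x$. The fibres of $\lambda$ are countable. If $s\to t$, then $s\in C_{\lambda(t)}$, and so $\lambda(s)\le\lambda(t)$.

Order the worlds first by $\lambda$. Within each fibre use the insertion order, for any enumeration of the fibre and the windows $W_n=\mathcal O$. The set given by Lemma 6 for $s$ excludes all predecessors of $s$ in its fibre. It contains $T_s$, so it also excludes every $t$ with $\lambda(t)<\lambda(s)$. It is therefore a certificate, which proves (1).

If there is no infinite chain, each fibre is well-ordered by Lemma 7, and hence so is $S$. If there is such a chain, Lemma 1 gives $t_0\succ t_1\succ\cdots$ under every successful prior. This proves (2). For (3), apply Lemmas 6 and 7 with $X=S$. ∎

**Proposition 1.** *For every countable ordinal $\gamma\ge1$ there is an identifiable space of height $\gamma$, with $S$ and $\mathcal O$ countable, on which every successful standard prior has order type at least $\omega^\gamma$.*

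*Proof.* We describe worlds as subsets of a countable alphabet. Each letter stands for the observable consisting of the worlds that contain it. We define families $F_\gamma$ over alphabets $A_\gamma$ recursively, starting from $F_0=A_0=\emptyset$.

For $\gamma\ge1$, choose $\gamma_0\le\gamma_1\le\dots<\gamma$ with $\sup_n(\gamma_n+1)=\gamma$. Take copies $(F^n,A^n)$ of $(F_{\gamma_n},A_{\gamma_n})$ with disjoint alphabets, and new letters $a_n,b_n$. Put $Z_n=A^n\cup\{a_n,b_n\}$ and $A_\gamma=\bigcup_nZ_n$. The family $F_\gamma$ has one *component* for each $n$. It consists of the worlds
$$(A_\gamma\setminus Z_n)\cup u\quad(u\in F^n),\qquad\text{and}\qquad t_n=A_\gamma\setminus\{b_n\}.$$

The letters $b_n$ make worlds of different components incomparable. The world $t_n$ properly contains the other worlds of its component, so it has rank $\gamma_n$, and the height is $\gamma$. The set $\{a_n\}$ is a tell-tale for $t_n$, and the other worlds inherit tell-tales from $F^n$. By Lemmas 6 and 1, the space is identifiable.

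Take a successful standard prior. It induces one on each non-empty $F^n$, as we see by intersecting certificates with $A^n$. By induction, the levels of component $n$ have order type at least $\omega^{\gamma_n}$. This also holds if $\gamma_n=0$, because of $t_n$.

By Lemma 1, $t_n$ is last in its component. Its certificate is finite, so it is disjoint from $Z_m$ for all large $m$. It is then true throughout component $m$, which therefore lies wholly after $t_n$. We can thus choose components $n_0<n_1<\cdots$, each lying wholly after the previous one. The order type is at least $\sum_i\omega^{\gamma_{n_i}}=\omega^\gamma$. ∎

Theorems 3 and 4 cannot be merged. To show this we build a space out of *modules*, one for each program $e$. At stage $t$ we start module $t$ and let every started module perform one more step. A step creates finitely many worlds and observables, which are numbered in order of creation. Whether a world satisfies an observable is settled as soon as both exist, and it does not unless we say so. The resulting space is effective.

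**Proposition 2.** *There is an effective space, with at most two observables true in each world, that has a successful decidable prior and a successful standard prior, but no successful prior that is both.*

*Proof.* Module $e$ first creates worlds $a_0,a_1$ and observables $\{a_0\}$ and $\{a_0,a_1\}$. When its newest world is $a_{n+1}$, it waits until program $e$ reports that $a_n\preceq a_{n+1}$ is false. It then creates $a_{n+2}$ and the observable $\{a_{n+1},a_{n+2}\}$.

The sets $\mathcal O_s$ are distinct, have one or two elements, and are uniformly enumerable. So $T_s=\mathcal O_s$ is a tell-tale map as in Theorem 3(b). Theorems 3 and 4 now give the two priors.

Suppose that program $e$ decides a successful prior. If module $e$ waited forever at $a_{n+1}$, then $a_{n+1}\sqsubset a_n$. Lemma 1 would give $a_{n+1}\prec a_n$, and the awaited report would arrive after all. So the module never waits forever, and $a_0\succ a_1\succ\cdots$. ∎

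## 5. Learning versus problem solving

A *question* is a partition of $S$ into *answers*. A method *solves* it if, on every stream for every world, it settles on the answer containing that world. Following [5], a conditioning agent *believes* $P\subseteq S$ given a finite set $E$ of data if there is $s\in[E]$ such that every $t\in[E]$ with $t\preceq s$ lies in $P$. Two disjoint sets cannot both be believed, as the more plausible of the two witnesses would lie in both. A prior solves a question if, on every stream, the true answer is believed from some point on.

The main theorem of [5] says that, if $\mathcal O$ is countable, every solvable question is solved by some prior. We show that neither Theorem 3 nor Theorem 4(1) extends to this setting, even for questions with two answers.

Streams in [5] need only entail each true observable. This makes no difference below. The failures occur on streams in our sense, and the observables for which our solvers wait are not entailed by other true observables.

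**Proposition 3.** *There is an effective space with a decidable yes/no question that is solved by an algorithm, but by no decidable prior.*

*Proof.* Module $e$ begins with a world $a$, with answer No, and a set $E_0$ consisting of one observable, true at $a$. It then works in rounds $k=0,1,\dots$

In round $k$ it creates a world $b_k$, with answer No, satisfying the observables in $E_k$. It also creates observables $f_k,g_k$, true at $a$ and at no other existing world. It then waits for the verdict of program $e$ on $a\preceq b_k$.

- If the verdict is positive, it creates a world $x$, with answer Yes, satisfying exactly $E_k\cup\{f_k\}$. It then stops.
- If the verdict is negative, it creates a world $c_k$, with answer Yes, satisfying $E_k$, and two observables $m_k=\{b_k,c_k\}$ and $m_k'=\{b_k\}$. It puts $E_{k+1}=E_k\cup\{f_k,g_k\}$ and starts the next round.

The following algorithm solves the question. Given $\sigma$ of length $t$, it runs the construction for $t$ stages. It answers Yes if $\sigma$ contains some $m_k$ but not $m_k'$. It also answers Yes if $\sigma$ contains $f_k$ but not $g_k$, for a round $k$ in which $x$ has been created. Otherwise it answers No. In the limit, the first condition holds exactly in the worlds $c_k$, and the second exactly in the worlds $x$.

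Now suppose that program $e$ decides a prior that solves the question.

*Case 1:* module $e$ stops in round $k$, so $a\preceq b_k$. Since $\mathcal O_x$ is finite and $[\mathcal O_x]=\{a,x\}$, success at $x$ requires $x\prec a$. But then $x$ is the most plausible world of $[\mathcal O_{b_k}]=[E_k]=\{a,b_k,x\}$, and the prior fails at $b_k$.

*Case 2:* module $e$ completes infinitely many rounds, so $b_k\prec a$ for all $k$. Since $[\mathcal O_{c_k}]=\{b_k,c_k\}$, success at $c_k$ requires $c_k\prec b_k$. Now $[E_k]=\{a\}\cup\{b_l,c_l\mid l\ge k\}$. For each world in this set, some $c_l$ in the set is at least as plausible. So No is not believed given any $E_k$. The stream listing $E_0$ and then $f_0,g_0,f_1,g_1,\dots$ shows that the prior fails at $a$. ∎

**Proposition 4.** *There is a space with $\aleph_1$ observables and a solvable yes/no question that is solved by no prior.*

*Proof.* The worlds are the pairs $(\xi,A)$, where $A\subseteq\omega_1$ is countable and $\xi\in A$. For each $\eta<\omega_1$ there are two observables: $u_\eta$ is true iff $\eta\in A$, and $v_\eta$ is true iff $\eta\in A\setminus\{\xi\}$. The question is whether $\xi$ is finite.

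The question is solvable. At each stage, take the earliest observed $u_\eta$ for which $v_\eta$ has not been observed, if there is one. On a stream for $(\xi,A)$, its subscript stabilizes on $\xi$.

Suppose that a prior solves the question. Fix $\xi$. For each countable limit ordinal $\alpha>\xi$, consider the world $(\xi,\alpha)$, viewing $\alpha$ as the set of smaller ordinals. Belief depends only on the set of data. So Lemma 2 gives a finite $D_{\xi,\alpha}\subseteq\mathcal O_{(\xi,\alpha)}$ such that the true answer is believed given every finite $E$ with $D_{\xi,\alpha}\subseteq E\subseteq\mathcal O_{(\xi,\alpha)}$.

The subscripts in $D_{\xi,\alpha}$ are bounded by some $\beta(\alpha)<\alpha$. By Fodor's lemma, a function $\beta$ with $\beta(\alpha)<\alpha$ on a closed unbounded subset of $\omega_1$ is constant on an uncountable set. Only countably many finite sets of observables have subscripts within a fixed countable bound. Hence a single set $D_\xi$ equals $D_{\xi,\alpha}$ for arbitrarily large $\alpha<\omega_1$.

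Choose an infinite $\eta<\omega_1$ that is not a subscript in any $D_n$ with $n<\omega$. Then choose $n<\omega$ that is not a subscript in $D_\eta$. The set $E=D_n\cup D_\eta$ contains neither $v_n$ nor $v_\eta$. It is therefore true at $(n,\alpha)$ and at $(\eta,\alpha')$ for all large enough $\alpha,\alpha'$. Choosing these with $D_{n,\alpha}=D_n$ and $D_{\eta,\alpha'}=D_\eta$, we find that both answers are believed given $E$. This is impossible. ∎

## 6. Conclusions and open questions

An agent who wants to identify the actual world gives up little by committing herself to conditioning or lexicographic revision. She can learn every learnable space, whatever its size. She can use a well-founded prior unless the space contains an infinite descending chain. On an effective space she can compute her prior whenever some computable learner succeeds. Her loss in evidence, relative to a learner with bounded characteristic samples, is in the worst case a factor of $(1+o(1))\log n$ at the $n$-th world. For coarser questions, computability and cardinality both become real obstacles.

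Two quantitative questions remain. We do not know whether the factor $(3+\log d_n)^2$ in Theorem 1(1) can be replaced by a constant. Nor do we know the best bound on evidence when the prior is required to be standard, on the spaces where Theorem 4 allows this.
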